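# Projecting before convexifying: a differential inclusion limit for almost every constraint level under noise with a density

Claude

*Autonomous unpublished manuscript*

**Abstract/** Two differential inclusions (DIs) can be attached to a projected Robbins–Monro (RM) algorithm with discontinuous drift. The usual one convexifies the drift and subtracts the normal cone. A smaller one, proposed by Choo, projects the drift first and convexifies afterwards. We ask when the algorithm follows the smaller DI. It does not always do so, even with Gaussian noise. Our main theorem is that it does for every locally bounded Borel drift and Lebesgue almost every choice of the constraint levels. We assume a compact convex constraint set with independent active gradients, nonincreasing square-summable steps with divergent sum, and martingale noise with bounded variance and uniformly absolutely continuous conditional laws. In a planar example the theorem identifies the limit point, while the usual DI and its Filippov refinement leave a segment of candidates. Neither the exceptional levels nor the density assumption can be dropped. For semialgebraic data, the two DIs have the same solutions at generic levels.

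## 1 Introduction

Consider the projected RM-type algorithm

$$\theta_{n+1}=\pi_G\big(\theta_n+a_nh(\theta_n)+a_n\xi_{n+1}\big) \tag{1}$$

where $\theta_n\in R^r$, $\{\xi_n\}$ is the noise and $\pi_G$ is the projection onto a convex set

$$G=G_c=\{\theta: q_i(\theta)\le c_i,\ 1\le i\le s\}.$$

We call $c\in R^s$ the level. When $h$ is discontinuous, a limit DI is built by two operations, convexification and projection, and they can be applied in either order.

If we convexify first, we get

$$\dot\theta(t)\in H(\theta(t))-N_G(\theta(t)),\qquad H(\theta)=\bigcap_{\varepsilon>0}\overline{\rm co}\,h(\theta+\varepsilon B) \tag{2}$$

where $B$ is the unit ball and $N_G$ is the normal cone. This is the form used in the current theory [4], [5], [6]. Choo [1], extending the DI method of [2] to the projected setting of [3], took the other order. Let $\hat\pi(h(y))$ be the projection of $h(y)$ onto the tangent cone of $G$ at $y\in G$. The DI of [1] is

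$$\dot\theta(t)\in H_{\hat\pi}(\theta(t)),\qquad H_{\hat\pi}(\theta)=\bigcap_{\varepsilon>0}\overline{\rm co}\,\{\hat\pi(h(y)):y\in G\cap(\theta+\varepsilon B)\}. \tag{3}$$

Solutions of both DIs are understood to stay in $G$. Each of $H(\theta)$ and $H_{\hat\pi}(\theta)$ is the convex hull of the limit values at $\theta$ of the field concerned. Since $\hat\pi(h)\in h-N_G$ and $N_G$ has a closed graph, every solution of (3) solves (2). For continuous $h$ the converse also holds (see [7]).

Does the order matter for discontinuous $h$, and if so, for which constraint sets does the algorithm obey the stronger law (3)? Theorem 2 of [1] asserts that it always does. We give a counterexample to that assertion. We also prove that it becomes true for almost every $c$, under standard step and moment conditions, when the noise is uniformly absolutely continuous. No continuity of $h$ is needed, and $G$ may have corners.

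The closest earlier results are the following. For unprojected algorithms, Borkar and Shah [8] showed that a noise density allows $H$ to be replaced by the Filippov map, which ignores null sets. Bianchi, Hachem and Schechtman [9, Section 7] treated projected subgradient algorithms on a ball of almost every radius, so the device of discarding a null set of levels is already found there. Removing null sets does not lead from (2) to (3). The difference between the two DIs comes from values which $h$ takes near a face of $G$ but not on it, and these values may be taken on sets of positive volume. The DI we obtain is contained in both (3) and the Filippov version of (2).

Section 2 contains the main result (Theorem 1) and the semialgebraic case (Theorem 2). Section 3 treats a planar algorithm (Theorem 3), which shows both the gain over (2) and the need for our two main restrictions.

## 2 A projected RM-type algorithm

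The functions $q_i$ are continuously differentiable on $R^r$. As in [1], [3], the constraint set is required to satisfy the following condition.

(KC) $G$ is nonempty, bounded and convex, and the active gradients are linearly independent at every point of $G$.

In [1] independence is required only on $\partial G$. This makes a difference only if some $c_i$ is one of the countably many local maximum values of $q_i$. For convex $q_i$, the levels satisfying (KC) form an open set.

Let $\{\mathcal F_n\}$ be a filtration to which $\{\xi_n\}$ is adapted, and let $\theta_0\in G$ be $\mathcal F_0$-measurable. We write $|A|$ for the Lebesgue measure of $A$. Our assumptions are these.

(B1) $\{a_n\}$ is deterministic, positive and nonincreasing, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

(B2) $h:R^r\to R^r$ is Borel and locally bounded.

(B3) $E[\xi_{n+1}\mid\mathcal F_n]=0$, and $E[|\xi_{n+1}|^2\mid\mathcal F_n]$ is bounded by a constant.

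(B4) There is a nondecreasing function $\beta$ with $\beta(0+)=0$ such that, a.s., the conditional law of $\xi_{n+1}$ given $\mathcal F_n$ gives mass at most $\beta(|A|)$ to every Borel set $A$.

Any i.i.d. centered noise with finite variance and a density satisfies (B3) and (B4). Under (B1) and (B3) the series $\sum a_n\xi_{n+1}$ converges a.s., so (B1)–(B3) and (KC) imply the hypotheses of [1, Theorem 2].

Put $t_n=\sum_{i<n}a_i$. Let $\theta^0(\cdot)$ interpolate the points $(t_n,\theta_n)$ linearly, with $\theta^0(t)=\theta_0$ for $t<0$, and let $\theta^n(t)=\theta^0(t_n+t)$. A *limit path* is a limit, uniform on bounded intervals, of $\theta^{n_k}(\cdot)$ with $n_k\to\infty$.

Assume (KC). Let $d_i=c_i-q_i$ and $I(y)=\{i:d_i(y)=0\}$. For $|J|\le r$, the face

$$F_J=\{y\in G:I(y)=J\}$$

is empty or a $C^1$ manifold of dimension $r-|J|$. Let $\sigma_J$ be the Hausdorff measure of that dimension restricted to $F_J$.

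For $x\in G$ and $J\subseteq I(x)$, let $N_J(x)$ be the convex cone generated by $\nabla q_j(x)$, $j\in J$, and let $\Pi_J^x$ be the projection onto its polar cone. Then $N_G(x)=N_{I(x)}(x)$ and $\hat\pi(h(x))=\Pi^x_{I(x)}h(x)$. By independence of the gradients, $\Pi_J^xw$ is continuous in $(x,w)$. By compactness, there is a constant $C$ such that

$$\sum_{i\in I(y)}|\lambda_i|\le C\Big|\sum_{i\in I(y)}\lambda_i\nabla q_i(y)\Big|\qquad\text{for all } y\in G \text{ and all real }\lambda_i. \tag{4}$$

Let $L_J(x)$ be the set of essential limit values of $h$ at $x$ along $F_J$. That is, $w\in L_J(x)$ if $\sigma_J(U\cap h^{-1}(V))>0$ for all open $U\ni x$ and $V\ni w$. This set is compact. It is nonempty because $h$ is bounded on $G$ and $\sigma_J(U)>0$ for every such $U$. Define

$$\Gamma(x)={\rm co}\bigcup_{J\subseteq I(x)}\Pi_J^xL_J(x). \tag{5}$$

If $w\in L_J(x)$, there are $y_k\in F_J$ with $y_k\to x$ and $h(y_k)\to w$, and then $\hat\pi(h(y_k))\to\Pi_J^xw$. Hence $\Gamma(x)\subseteq H_{\hat\pi}(x)$.

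Call a Borel set $E$ *$J$-thin* if, for every $K\subseteq J$,

$$\sup_{z}\ \sigma_K\{y\in E:\ |y-z|\le\rho,\ d_j(y)\le\rho\text{ for all }j\in J\}=o(\rho^{\,r-|K|})\quad\text{as }\rho\downarrow0. \tag{6}$$

Call a level $c$ satisfying (KC) *regular* if the following hold for all $x\in G$ and $J\subseteq I(x)$.

(R1) $L_J(x)\subseteq L_K(x)$ for every $K\subseteq J$.

(R2) If $w\notin L_J(x)$, then $U\cap h^{-1}(V)$ is $J$-thin for some open $U\ni x$ and $V\ni w$.

Under (R1) we also have $\Gamma(x)\subseteq{\rm co}\,L_\emptyset(x)-N_G(x)$, and ${\rm co}\,L_\emptyset$ is the Filippov map of $h$ restricted to $G$.

**Theorem 1:** Assume (B2).

(a) There is a Lebesgue null set $Z\subset R^s$, depending only on $h$ and $q_1,\dots,q_s$, such that every $c\notin Z$ satisfying (KC) is regular.

(b) Let $c$ be regular and assume (B1), (B3) and (B4). Then, a.s., $\{\theta^n(\cdot)\}$ is precompact, and every limit path is Lipschitz and satisfies

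$$\dot\theta(t)\in\Gamma(\theta(t))\subseteq H_{\hat\pi}(\theta(t))$$

at each $t\in(-\infty,\infty)$ where it is differentiable.

**Proof of (a):** Fix $J$ with $|J|\le r$. The open set where $\nabla q_j$, $j\in J$, are independent has a countable base of open sets $U$, each with a bi-Lipschitz chart $\psi=(q_J,\ell)$, where $\ell$ is a linear map into $R^{r-|J|}$. Fix such a $U$ and an open ball $V$ with rational center and radius. Put $E=U\cap h^{-1}(V)$ and

$$A(c)=\{p:(c_J,p)\in\psi(E),\ q_i(\psi^{-1}(c_J,p))<c_i\text{ for all }i\notin J\},\qquad S=\{c:|A(c)|>0\}.$$

Lebesgue measure on $R^0$ is the unit mass. The set $S$ is Borel by Fubini's theorem, and $c\in S$ exactly when $\sigma_J(E)>0$ at the level $c$.

Let $K\subsetneq J$ and $m=|J\setminus K|$, and regard $R^{J\setminus K}$ as a coordinate subspace of $R^s$. By the Lebesgue density theorem on its translates and Fubini's theorem, almost every $c$ satisfies

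$$\rho^{-m}\big|\{b\in(0,\rho]^{J\setminus K}:c-b\in S\}\big|\to1_S(c)\quad\text{as }\rho\downarrow0. \tag{7}$$

Let $Z$ be the union of the exceptional sets over all $J,K,U,V$. Take $c\notin Z$ satisfying (KC).

In the coordinates $b=d_{J\setminus K}(y)$ and $p=\ell(y)$, the set $E\cap F_K$ is

$$\{(b,p):b\in(0,\infty)^{J\setminus K},\ p\in A(c-b)\},$$

and $\sigma_K$ is comparable to $db\,dp$. If $c\in S$, then (7) gives $\sigma_K(E)>0$. Letting $U$ and $V$ run through the basic neighborhoods of $x$ and $w$ proves (R1).

If $w\notin L_J(x)$, then $c\notin S$ for some basic $U\ni x$ and $V\ni w$. For $K=J$ the left side of (6) is then zero. For $K\subsetneq J$, the variable $p$ ranges over a ball of radius $O(\rho)$, so by (7) the left side is $O(\rho^{r-|J|})\,o(\rho^m)$. This proves (R2). Q.E.D.

Part (b) needs three lemmas. From now on $C$ denotes constants depending only on $G$, the $q_i$, $h$ and the bound in (B3). The first lemma exchanges projection and convexification at a corner.

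**Lemma 1:** Let $x\in G$, $J\subseteq I(x)$, and let $A\subset R^r$ be nonempty and compact. If $w\in{\rm co}\,A-N_J(x)$ and $w\perp N_J(x)$, then

$$w\in{\rm co}\bigcup_{K\subseteq J}\Pi_K^xA.$$

**Proof:** We omit $x$. By separation, it suffices to find for each $z\in R^r$ some $K\subseteq J$ and $u\in A$ with $\langle z,\Pi_Ku\rangle\le\langle z,w\rangle$.

Moreau's decomposition gives $z=p+v$ with $p=\Pi_Jz$, $v\in N_J$ and $p\perp v$. Write $v=\sum_{k\in K}v_k\nabla q_k$ with all $v_k>0$. Since $\langle p,\nabla q_k\rangle\le0$ for each $k$ and $\langle p,v\rangle=0$, we have $p\perp N_K$.

Let $u$ minimize $\langle p,\cdot\rangle$ on $A$. As $u-\Pi_Ku\in N_K$ and $\langle v,\Pi_Ku\rangle\le0$,

$$\langle z,\Pi_Ku\rangle\le\langle p,\Pi_Ku\rangle=\langle p,u\rangle\le\langle p,w\rangle=\langle z,w\rangle.$$

Q.E.D.

The second lemma says that $\pi_G$ cannot send much of a small ball into a small part of a face. Some care is needed because the constraints are only $C^1$.

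**Lemma 2:** There is a function $\kappa$ with $\kappa(0+)=0$ such that, for $z\in G$, $\rho>0$ and Borel $A\subseteq F_K$, the set $D=\{Y:|Y-z|\le\rho,\ \pi_G(Y)\in A\}$ satisfies

$$|D|\le C\rho^{|K|}\sigma_K(A)+\kappa(\rho)\rho^r.$$

**Proof:** If $K=\emptyset$ then $D\subseteq A$, and if $|K|=r$ then $\sigma_K$ is counting measure. So assume $0<|K|<r$ and $D\ne\emptyset$. Fix $y_0\in\pi_G(D)$. Let $\Lambda$ be the tangent space of $F_K$ at $y_0$ and $P$ the orthogonal projection onto $\Lambda$.

Put $e(Y)=Y-\pi_G(Y)$. Both $e$ and $\pi_G$ are 1-Lipschitz gradients of convex functions. They are therefore monotone, and a.e. the derivative $e'$ exists and is symmetric and positive semidefinite.

For $Y\in D$ we have $|e(Y)|\le\rho$, $|\pi_G(Y)-y_0|\le2\rho$ and $e(Y)\in N_K(\pi_G(Y))$. By (4) and the uniform continuity of the gradients on $G$,

$$|Pe(Y)|\le\eta\rho\quad\text{on }D,$$

where $\eta=\eta(\rho)\to0$ independently of $z$ and $A$.

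Let $v\in\Lambda$ be a unit vector. On each line parallel to $v$, the function $\langle v,e\rangle$ is Lipschitz and nondecreasing, and its values on $D$ lie in $[-\eta\rho,\eta\rho]$. Integrating along these lines gives $\int_D\langle v,e'v\rangle\le C\eta\rho^r$.

Let $D'$ consist of the points of $D$ where $e'$ exists, is symmetric and positive semidefinite, and satisfies ${\rm tr}(Pe'P)\le1/2$. Summing over an orthonormal basis of $\Lambda$ and using Markov's inequality, we get $|D\setminus D'|\le C\eta\rho^r$.

For $p\in\Lambda^\perp$, the map $f(u)=P\pi_G(u+p)$ is Lipschitz and monotone on $\Lambda$. On $D'_p=\{u\in\Lambda:u+p\in D'\}$ its derivative is symmetric with eigenvalues at least $1/2$. It is also injective there. Indeed, if $f(u)=f(\tilde u)$, the monotone function $t\mapsto\langle f(u+t(\tilde u-u)),\tilde u-u\rangle$ is constant on $[0,1]$, while its derivative at $0$ is at least $|\tilde u-u|^2/2$.

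Since $f(D'_p)\subseteq P(A)$, the area formula gives $|D'_p|\le2^r\sigma_K(A)$. Finally, $D'_p$ is empty unless $p$ lies in a fixed ball of radius $\rho$ in $\Lambda^\perp$. Integration in $p$ completes the proof. Q.E.D.

We turn to the algorithm, assuming (B1)–(B3). Put $\zeta_n=\sup_G|h|+|\xi_{n+1}|$ and write

$$\Delta_n=\theta_{n+1}-\theta_n=a_n\big(h(\theta_n)+\xi_{n+1}-\nu_n\big). \tag{8}$$

Then $\nu_n\in N_G(\theta_{n+1})$, $|\nu_n|\le\zeta_n$ and $|\Delta_n|\le a_n\zeta_n$.

A *window of length $\tau$* is a sequence of integer intervals $W=W_k$ with $\min W_k\to\infty$ and $\sum_{n\in W_k}a_n\to\tau<\infty$. Limits of sums over $W$ refer to $k\to\infty$. If $X_n$ is $\mathcal F_{n+1}$-measurable and $\sup_nE|X_n|^2<\infty$, then $\sum a_n(X_n-E[X_n\mid\mathcal F_n])$ converges a.s. Thus, a.s., for all windows at once,

$$\sum_Wa_nX_n=\sum_Wa_nE[X_n\mid\mathcal F_n]+o(1). \tag{9}$$

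In particular, a.s., for all windows and all integers $M\ge1$,

$$\limsup\sum_Wa_n\zeta_n\le C\tau,\qquad\limsup\sum_Wa_n\zeta_n1_{\{\zeta_n>M\}}\le C\tau/M. \tag{10}$$

The same convergence gives $\sum_{i=n}^{m-1}|\Delta_i|\le C(t_m-t_n)+o(1)$ as $n\to\infty$, uniformly in $m>n$. Hence $\{\theta^n(\cdot)\}$ is a.s. precompact and its limit paths are Lipschitz.

Next we sort the iterates according to the constraints lying within a bounded number of steps. Such a splitting by faces is familiar from random walks in an orthant [10]. Here we use a smooth splitting, averaged over many scales. Fix a smooth $\phi:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge1$, $J\subseteq\{1,\dots,s\}$ and $u\in[0,\infty)^s$, define

$$\chi_J(u)=\frac1M\sum_{l=M}^{2M-1}\ \prod_{j\in J}\phi(2^{-l}u_j)\prod_{i\notin J}\big(1-\phi(2^{-l}u_i)\big).$$

These functions are nonnegative and sum to $1$. Moreover

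$$\chi_J(u)>0\ \Longrightarrow\ u_j\le4^M\ (j\in J),\quad u_i\ge2^M\ (i\notin J), \tag{11}$$

$$|\nabla\chi_J(u)|\le C2^{-M},\qquad u_j|\nabla\chi_J(u)|\le C/M\quad(j\in J). \tag{12}$$

To check (12), note that the $i$th partial derivative of the $l$th term is $O(2^{-l})$. It vanishes unless $2^l<u_i<2^{l+1}$ and $u_j\le2^{l+1}$ for all $j\in J$. For each $i$ this leaves at most one $l$.

Put $d=(d_1,\dots,d_s)$ and $\chi_n^J=\chi_J(d(\theta_n)/a_n)$.

**Lemma 3:** Assume (KC) and (B1)–(B4), and fix $M$ and $J$.

(i) Almost surely, for every $j\in J$ and every window of length $\tau$,

$$\limsup\Big|\sum_W\chi_n^J\big(d_j(\theta_{n+1})-d_j(\theta_n)\big)\Big|\le C\tau/M.$$

(ii) If $E$ is $J$-thin, then a.s. $\sum_Wa_n\chi_n^J1_E(\theta_n)\to0$ for every window.

**Proof:** (i) For $v\in[0,\infty)^s$ and $a>0$ let $\Phi(v,a)=v_j\chi_J(v/a)$, and write $u=v/a$. Then $0\le\Phi\le4^Ma$. Also $|\partial_a\Phi|=u_j|\langle u,\nabla\chi_J(u)\rangle|\le C4^M$, by (12) and because $\partial_i\chi_J(u)=0$ for $u_i>4^M$. Since $a_n$ decreases to $0$, telescoping gives

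$$\sum_W\big[\Phi(d(\theta_{n+1}),a_n)-\Phi(d(\theta_n),a_n)\big]\to0. \tag{13}$$

We have $\nabla_v\Phi=\chi_J(u)\mathbf e_j+u_j\nabla\chi_J(u)$, where $\mathbf e_j$ is the $j$th unit vector. The segment from $d(\theta_n)$ to $d(\theta_{n+1})$ has length at most $Ca_n\zeta_n$. On it, by (12),

$$|\nabla_v\Phi(\cdot,a_n)-\chi_n^J\mathbf e_j|\le C/M+\min(1,C2^{-M}\zeta_n)\le C/M+1_{\{\zeta_n>M\}}.$$

So the $n$th term of (13) differs from $\chi_n^J(d_j(\theta_{n+1})-d_j(\theta_n))$ by at most $Ca_n\zeta_n(1/M+1_{\{\zeta_n>M\}})$. Now apply (10).

(ii) Let $X_n=\chi^J_{n+1}1_E(\theta_{n+1})$. Fix $Q\ge4^M$ and put $\rho=Qa_n$. Suppose that $X_n>0$ and $\zeta_n\le Q$. Then

$$Y=\theta_n+a_n(h(\theta_n)+\xi_{n+1})$$

lies within $\rho$ of $\theta_n$. By (11) and $a_{n+1}\le a_n$, its projection $\theta_{n+1}$ lies in $F_K$ for some $K\subseteq J$, and in the set appearing in (6) with $z=\theta_n$.

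By (6) and Lemma 2, $Y$ therefore belongs to a set determined by $\theta_n$ whose volume is $o(a_n^r)$, uniformly in $\theta_n$. The corresponding set of values of $\xi_{n+1}$ has volume $o(1)$. By (B3) and (B4), $\limsup_nE[X_n\mid\mathcal F_n]\le C/Q$ a.s. As $Q$ is arbitrary, $E[X_n\mid\mathcal F_n]\to0$ a.s. Apply (9) to the window shifted back by one index and use $a_{n+1}\le a_n$. Q.E.D.

**Proof of Theorem 1(b):** Discard a null event so that the following hold for all $M$ and $J$: precompactness, (10), Lemma 3(i), relation (9) for $X_n=\chi_n^J\xi_{n+1}$, and Lemma 3(ii) for every $J$-thin set $U\cap h^{-1}(V)$ with $U$ and $V$ rational open balls. These are countably many conditions.

Let $\theta^{n_k}(\cdot)\to\theta(\cdot)$, let $\dot\theta(t)$ exist, and put $x=\theta(t)$. Fix a small $\varepsilon>0$ and an integer $M\ge1/\varepsilon$. Choose an open ball $U_0$ about $x$ with three properties:

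- $|\nabla q_i(y)-\nabla q_i(x)|\le\varepsilon$ on $U_0$ for all $i$.
- $\inf_{U_0}d_i>0$ for $i\notin I(x)$.
- For each $J\subseteq I(x)$, the set $\{y\in U_0\cap G:{\rm dist}(h(y),L_J(x))\ge\varepsilon\}$ is covered by finitely many of the $J$-thin sets above.

The last property is obtained by applying (R2) to each point of the compact set $\{w:|w|\le\sup_G|h|,\ {\rm dist}(w,L_J(x))\ge\varepsilon\}$ and taking a finite subcover. Rational balls suffice because Borel subsets of thin sets are thin.

Take $\tau>0$ so small that $\theta([t,t+\tau])\subset U_0$ and the difference quotient over $[t,t+\tau]$ is within $\varepsilon$ of $\dot\theta(t)$. Let

$$W=W_k=\{n:t\le t_n-t_{n_k}<t+\tau\}.$$

For large $k$ and $n\in W$, both $\theta_n$ and $\theta_{n+1}$ lie in $U_0$, and by (11) we have $\chi_n^J=0$ unless $J\subseteq I(x)$. For $J\subseteq I(x)$ put

$$\lambda_J=\frac1\tau\sum_Wa_n\chi_n^J,\qquad w_J=\frac1\tau\sum_W\chi_n^J\Delta_n.$$

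We claim that, for large $k$,

$$|w_J|\le C,\qquad\Big|\sum_J\lambda_J-1\Big|\le\varepsilon,\qquad\Big|\sum_Jw_J-\dot\theta(t)\Big|\le2\varepsilon, \tag{14}$$

$$|\langle\nabla q_j(x),w_J\rangle|\le C\varepsilon\quad(j\in J), \tag{15}$$

$${\rm dist}\big(w_J,\ \lambda_J\,{\rm co}\,L_J(x)-N_J(x)\big)\le C\varepsilon. \tag{16}$$

The bounds (14) follow from (10) and $\sum_J\chi_n^J=1$. The bound (15) follows from Lemma 3(i) and (10), since

$$|d_j(\theta_{n+1})-d_j(\theta_n)+\langle\nabla q_j(x),\Delta_n\rangle|\le\varepsilon a_n\zeta_n.$$

For (16), split $w_J$ into three terms by (8). The noise term tends to $0$ by (9), as $\chi_n^J$ is $\mathcal F_n$-measurable. The drift term is within $C\varepsilon$ of $\lambda_J\,{\rm co}\,L_J(x)$ by Lemma 3(ii) and the choice of $U_0$.

In the projection term, the indices with $\zeta_n>M$ contribute at most $C/M$ by (10). If $\zeta_n\le M$ and $\chi_n^J>0$, then (11) gives, for $i\notin J$,

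$$d_i(\theta_{n+1})\ge a_n(2^M-CM)>0,$$

since $M$ is large. Hence $I(\theta_{n+1})\subseteq J$, and (4) gives ${\rm dist}(\nu_n,N_J(x))\le C\varepsilon\zeta_n$. As $N_J(x)$ is a convex cone, summing and using (10) proves (16).

For each $\varepsilon$ select one $k$ for which (14)–(16) hold. Let $\varepsilon\to0$ along a sequence for which all $\lambda_J$ and $w_J$ converge. The limits, denoted by the same letters, satisfy

$$\sum_J\lambda_J=1,\qquad\sum_Jw_J=\dot\theta(t),\qquad w_J\in\lambda_J\,{\rm co}\,L_J(x)-N_J(x),\qquad w_J\perp N_J(x).$$

If $\lambda_J=0$, the last two relations force $w_J=0$. If $\lambda_J>0$, Lemma 1 and (R1) give

$$\frac{w_J}{\lambda_J}\in{\rm co}\bigcup_{K\subseteq J}\Pi_K^xL_J(x)\subseteq{\rm co}\bigcup_{K\subseteq J}\Pi_K^xL_K(x)\subseteq\Gamma(x).$$

Since $\Gamma(x)$ is convex, it contains $\dot\theta(t)$. Q.E.D.

For semialgebraic data the order of the two operations is generically immaterial, and no density is needed.

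**Theorem 2:** Assume (B2), and let $h$ and $q_1,\dots,q_s$ be semialgebraic. There is a semialgebraic set $Z\subset R^s$ of dimension less than $s$ such that (2) and (3) have the same solutions for every $c\notin Z$ satisfying (KC). For these $c$, under (B1) and (B3), a.s. every limit path solves (3).

**Proof:** We use Hardt's triviality theorem [11, Theorem 9.3.2]. Let $A\subseteq X$ be semialgebraic sets and let $f:X\to R^m$ be continuous and semialgebraic. The theorem gives a finite semialgebraic partition of $R^m$ and, for each piece $Q$, semialgebraic sets $A'\subseteq X'$ and a homeomorphism $\Psi:Q\times X'\to f^{-1}(Q)$ such that

$$f(\Psi(b,p))=b,\qquad\Psi(Q\times A')=A\cap f^{-1}(Q).$$

For each nonempty $I\subseteq\{1,\dots,s\}$, apply this with $A$ the graph of $h$, $X$ its closure and $f(y,w)=q_I(y)$. Let $Z$ consist of those $c$ for which some $c_I$ is interior to no piece. This set is semialgebraic of dimension less than $s$.

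Let $c\notin Z$ satisfy (KC), and let $x\in G$. If $I(x)=\emptyset$, the right sides of (2) and (3) agree at $x$. Otherwise put $I=I(x)$ and $X_x=\{w:(x,w)\in X\}$, so that $H(x)={\rm co}\,X_x$.

Take $w\in X_x$ and write $(x,w)=\Psi(c_I,p)$. Since $c_I$ is interior to its piece and $A$ is dense in $X$, there are $p_k\in A'$ with $p_k\to p$. Given $K\subseteq I$, choose $b_k\to c_I$ with coordinates equal to those of $c_I$ on $K$ and strictly smaller on $I\setminus K$. Then $\Psi(b_k,p_k)=(y_k,h(y_k))\to(x,w)$, and $y_k\in F_K$ for large $k$. Hence $\Pi_K^xX_x\subseteq H_{\hat\pi}(x)$ for all $K\subseteq I$.

By Lemma 1, every vector of $H(x)-N_G(x)$ orthogonal to $N_G(x)$ lies in $H_{\hat\pi}(x)$. The derivative of a path in $G$ at an interior time is orthogonal to the normal cone, because each active $q_i(\theta(\cdot))$ has a maximum there. So every solution of (2) solves (3). The converse was noted in Section 1.

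That limit paths solve (2) is standard [4], [5]. In the present notation, choose $U_0$ with the first two properties in the proof of Theorem 1(b) and with $h(U_0)\subseteq H(x)+\varepsilon B$. Summing (8) over $W$ and using (4), (9) and (10) gives ${\rm dist}(\dot\theta(t),H(x)-N_G(x))\le C\varepsilon$. Q.E.D.

## 3 A planar algorithm

Let $\theta=(x,y)\in R^2$, let $g:R\to\{0,1\}$ be Borel, and take

$$h(x,y)=(g(y)-x,\,-1),\qquad G=[\alpha,\alpha']\times[b,b'],\qquad\alpha<0,\quad\alpha'>1,\quad b<b'. \tag{17}$$

These rectangles satisfy (KC). They correspond to an open set of levels for four linear constraints, and "almost every rectangle" refers to Lebesgue measure on that set. Put $\theta^*=(g(b),b)$.

The projected field equals $h$ for $y>b$ and $(g(b)-x,0)$ for $y=b$. Along a solution of (3), $y$ is nonincreasing and $\dot y=-1$ where $y>b$. So a solution on $(-\infty,\infty)$ has $y\equiv b$. The only horizontal vector in $H_{\hat\pi}(x,b)$ is $(g(b)-x,0)$, and boundedness then gives $x\equiv g(b)$.

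Thus the constant $\theta^*$ is the only solution of (3) on the whole line. Under (B1) and (B3) it follows that, a.s., *all limit paths solve (3) if and only if $\theta_n\to\theta^*$.*

**Theorem 3:** Consider the algorithm (1) with the data (17).

(a) Let $g$ be the indicator of a Borel null set $Z_0\subset R$. Assume (B1) and let $\{\xi_n\}$ be i.i.d. standard Gaussian. If $b\in Z_0$, then a.s. some limit path does not solve (3).

(b) There are a Borel function $g$ and steps satisfying (B1) such that the following hold for almost every rectangle.

1. Every point of $[0,1]\times\{b\}$ is an equilibrium of (2), even when $H$ is replaced by the Filippov map.
2. For every noise satisfying (B3) and (B4), $\theta_n\to\theta^*$ a.s.
3. If the coordinates of the $\xi_n$ are independent and equal to $\pm2$ with probability $1/2$ each, then a.s. $\theta_n\not\to\theta^*$.

**Proof:** On the event $\theta_n\to\theta^*$, the projection eventually leaves the first coordinate unchanged. Summing that coordinate of (8) over a window gives $\sum_Wa_n(g(y_n)-g(b))\to0$. All nonzero terms have the same sign. Hence, a.s. on this event, for every window,

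$$\sum_Wa_n1_{\{g(y_n)\ne g(b)\}}\to0. \tag{18}$$

Since $a_n\downarrow0$, replacing $y_n$ by $y_{n+1}$ changes sums of this kind by $o(1)$.

(a) Suppose $y_n$ is close to $b$ and $a_n$ is small. If the second coordinate of $\xi_{n+1}$ lies in $(1,2)$, then $y_{n+1}\in(b,b')$, and a.s. $y_{n+1}\notin Z_0$. So on the event $\theta_n\to\theta^*$, the probabilities $P(g(y_{n+1})\ne g(b)\mid\mathcal F_n)$ are eventually bounded away from $0$. By (9) this contradicts (18). The event is therefore null.

(b) We first construct $g$ such that

$$\text{for a.e. }b,\quad g(b+2^{-k})\ne g(b)\text{ for infinitely many }k. \tag{19}$$

This is an elementary form of the sweeping out phenomenon for discrete averages (see [12]). Our construction uses the syndrome idea of Hamming codes.

Split the positive integers into consecutive blocks $B_m$ of size $2m2^m$, $m\ge1$. Give each $k\in B_m$ a label $\ell(k)\in\{0,1\}^m$, using every label $2m$ times. Let $\epsilon_k(y)$ be the $k$th binary digit of the fractional part of $y$, and put

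$$S_m(y)=\sum_{k\in B_m}\epsilon_k(y)\ell(k)\pmod2.$$

Let $g(y)$ be the parity of the number of $m$ with $S_m(y)=0$, and let $g(y)=0$ if this number is infinite.

For $b$ uniform on a unit interval, $S_m(b)=0$ has probability $2^{-m}$. The probability that some label in $B_m$ carries only digits $1$ is at most $2^m2^{-2m}$. By the Borel–Cantelli lemma, for a.e. $b$ and all large $m$, we have $S_m(b)\ne0$ and there is $k\in B_m$ with $\ell(k)=S_m(b)$ and $\epsilon_k(b)=0$. Adding $2^{-k}$ to $b$ changes only this digit. It makes $S_m$ zero and leaves the other sums unchanged. This proves (19).

If $g$ were a.e. constant on an interval, (19) would fail a.e. on that interval. So $g$ takes each of its two values with positive measure in every interval. Both $H(x,y)$ and the Filippov map are therefore $[-x,1-x]\times\{-1\}$, which proves assertion 1.

Take $a_n=2^{-k}$ on $W_k=\{n:2^k\le n+1<2^{k+1}\}$, $k\ge0$. These steps satisfy (B1), and $W_k$ is a window of length $1$. Assertion 2 follows from Theorem 1.

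For assertion 3, let $b$ satisfy (19) and work on the event $\theta_n\to\theta^*$. Let $\xi_n''$ be the second coordinate of $\xi_n$. For large $n$,

$$y_{n+1}-y_n=a_n(-1+\xi''_{n+1}+\mu_n),\qquad0\le\mu_n\le3\cdot1_{\{y_{n+1}=b\}}.$$

Summing gives $\sum_{W_k}a_n\mu_n\to1$, so $\liminf\sum_{W_k}a_n1_{\{y_n=b\}}\ge1/3$.

For large $k$, if $n\in W_k$ and $y_n=b$, then $y_{n+1}=b+2^{-k}$ with conditional probability $1/2$. By (9),

$$\liminf_k\sum_{W_k}a_n1_{\{y_n=b+2^{-k}\}}\ge1/6.$$

Together with (19), this contradicts (18). Q.E.D.

Part (a) with $Z_0=\{0\}$ and $b=0$ is a semialgebraic counterexample to [1, Theorem 2] as stated. The proof in [1] discards, after its equation (12), terms perpendicular to $\partial G$. That step identifies only the tangential component of the average of $\hat\pi(h(\theta_n))$. In the example the iterates spend a positive fraction of the time off the boundary, so this average is not tangent.

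## 4 Conclusions

The order of projection and convexification matters, and the smaller DI (3) is not valid for every constraint set. Under (KC) and (B1)–(B4) it is valid at almost every level, in the sharper form (5). The exceptional levels do not depend on the steps or on the noise law. The planar algorithm shows that this can determine a limit point which (2) and its Filippov version leave open. It also shows that failure can occur on any prescribed null set of positions of one face, and at almost every level when the noise is discrete. For semialgebraic data and generic levels satisfying (KC), the two orders give the same solutions. We do not claim that every solution of the DI defined by (5) occurs as a limit path.
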